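\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Rave}{R_{\rm ave}}
\newcommand{\Reff}{R_{\rm eff}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\eps}{\varepsilon}

\title{Two-dimensional networks of least average resistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Toroidal grids are the standard model of a two-dimensional network. We ask how small the average effective resistance can be among \emph{all} graphs with $N$ vertices, unit resistors, maximum degree $q\in\{3,4,6\}$ and genus at most a fixed $g$. We determine the minimum up to an error that vanishes as $N\to\infty$. Its constant term is given by a variational problem on surfaces, and it is explicit for planar and toroidal graphs. We also prove that optimal networks crystallize: graphs within a bounded additive distance of the minimum coincide with the honeycomb, square or triangular lattice around most of their vertices. On the torus, for all large sizes in explicit infinite families, every minimizer is exactly a twisted toroidal grid. In particular, if $M$ is a large power of two, the $M\times M$ triangular grid is the unique minimizer among toroidal graphs with $M^2$ vertices and maximum degree six.
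\end{abstract}

\section{Introduction}

The average effective resistance of a graph measures the error of estimation from relative measurements~\cite{BH} and the sensitivity of consensus dynamics to noise~\cite{BJMP}. Up to normalization it is the Kirchhoff index. In these applications a smaller value is better, so one would like to know the best network that meets given physical constraints. The optimal allocation of weights on a fixed graph is a convex problem~\cite{GBS}. The choice of the graph itself is harder, even when only the number of edges is prescribed~\cite{JW}.

\subsection*{Effective resistance in dimension two}

Rossi, Frasca and Fagnani~\cite{RFF} used toroidal grids to study how the average resistance depends on dimension. (Their conjecture on high dimensions is settled in~\cite{RFFnote}.) In dimension two they showed that the best growth available to a rectangular grid with $N$ nodes is $\frac1{4\pi}\log N$, and they proposed grids as a guide to less structured graphs. This raises a basic question: is a grid the best two-dimensional network?

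For the regular lattices with periodic boundary conditions, precise expansions go back to Montroll~\cite{Mon}. For arbitrary graphs of bounded degree and genus, the eigenvalue estimates of~\cite{KLPT,ACS} give a lower bound of order $\log N$ with an unspecified constant; see also the resistance estimates of Jonasson and Schramm~\cite{JS}. For cover times of planar graphs, Dembo, Peres, Rosen and Zeitouni~\cite{DPRZ} suggested that the three regular lattices are extremal to leading order.

The leading order, however, does not identify the optimal network. As we shall see, it is attained by graphs in which about half of the vertices lie on dangling paths. Both the local structure and the global shape are decided by lower-order terms. In this paper we find the constant term of the minimum and, on the torus, the minimizers themselves for infinitely many sizes.

\subsection*{Effective resistance and the geometry of surfaces}

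The constant term involves the regularized trace of the inverse Laplacian of a surface. Doyle and Steiner~\cite{DS} interpret this invariant as a regularized mean search time. Morpurgo~\cite{Mor} proved that the round metric minimizes it on the sphere, using the sharp logarithmic Hardy--Littlewood--Sobolev inequality~\cite{Bec,CL}. On the torus, the flat metric minimizes it in its conformal class when the torus is not too long~\cite{LinLucia}, but not otherwise~\cite{DS,Oki}. We show that the minimum over all metrics on the torus is attained by the flat hexagonal one.

To connect the two problems, we replace every vertex of a graph by a regular polygon, in the spirit of Duffin's comparison of networks with conducting sheets~\cite{Duf}. The comparison loses no energy on affine potentials in a perfect lattice, while it loses a fixed proportion at each point of positive curvature. Summed over all current sources, this loss is typically of order $\log N$ per defect. The main work is to show that nothing can compensate for it.

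\subsection*{Paper structure}

Section~\ref{sec:main} formulates the problem and states the three theorems. Section~\ref{sec:proofs} contains their proofs, and Section~\ref{sec:concl} lists what remains open.

\section{Problem statement and main results}\label{sec:main}

Let $G=(V,E)$ be a connected simple graph with $N$ vertices and a unit resistor on each edge. With the normalization of~\cite{RFF},
\[
\Rave(G)=\frac1{2N^2}\sum_{u,v\in V}\Reff(u,v).
\]
Let $\cC_{q,g}(N)$ be the class of such graphs that have maximum degree at most $q$ and orientable genus at most $g$. We study
\[
R^*_{q,g}(N)=\min\{\Rave(G):G\in\cC_{q,g}(N)\}.
\]
Throughout the paper, $q\in\{3,4,6\}$ and $g\ge0$ are fixed.

\subsection{Lattices, twisted grids and surfaces}

Tile the complex plane by regular $q$-gons of unit area, one of them centered at $0$. The centers, joined when their tiles share a side, form the lattice $\LL_q$. It is the honeycomb, square or triangular lattice for $q=3,4,6$, and its faces have length $q^*=6,4,3$. A \emph{twisted grid} is a quotient $\LL_q/\Lambda$ by a rank two group $\Lambda$ of translations. The grid $T_{M^2}$ of~\cite{RFF} is $\LL_4/M\LL_4$. With $\gamma$ denoting Euler's constant, put
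\[
\tau=\tan\frac\pi q,\qquad
\kappa=\frac{\tau}{4\pi}\Big(2\gamma+\log\Big(2q\sin\frac{2\pi}q\Big)\Big).
\]

Let $S$ be a closed connected surface with a Riemannian metric, area $|S|$ and normalized area measure $\mu$. Its Green function is defined by $-\Delta\cG(\cdot,x)=\delta_x-\mu$ and $\int\cG(\cdot,x)\ud\mu=0$. The \emph{Robin function} and the \emph{mass} of $S$ are
\[
m(x)=\lim_{y\to x}\Big(\cG(y,x)+\frac1{2\pi}\log\operatorname{dist}(x,y)\Big),
\qquad
\cM(S)=\int m\ud\mu-\frac1{4\pi}\log|S|.
\]
The mass is a scale-invariant form of the regularized trace. Let $\cM_g$ be its infimum over all orientable surfaces of genus at most $g$.

\subsection{Asymptotic results}

\begin{theorem}[Least average resistance]\label{thm:min}
The number $\cM_g$ is finite and, as $N\to\infty$,
\begin{equation}\label{eq:main}
R^*_{q,g}(N)=\frac{\tau}{4\pi}\log N+\kappa+\tau\cM_g+o(1).
\end{equation}
Moreover,
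\begin{equation}\label{eq:M01}
\cM_0=-\frac{1+\log\pi}{4\pi},\qquad
\cM_1=-\frac1{4\pi}\log\frac{3\,\Gamma(1/3)^6}{8\pi^2}.
\end{equation}
\end{theorem}

These are the masses of the round sphere and of the flat hexagonal torus. The resulting constants $\kappa+\tau\cM_g$ are as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & $q=3$ & $q=4$ & $q=6$\\ \hline
planar & $0.0906$ & $0.0867$ & $0.0621$\\
toroidal & $0.0221$ & $0.0471$ & $0.0392$
\end{tabular}
\end{center}
The constant term of $\Rave(T_{M^2})$ is about $0.0488$. Thus a large square grid beats every planar graph of the same size and maximum degree four. Among toroidal graphs it misses the optimum by about $0.0017$.

\begin{theorem}[Local crystallization]\label{thm:local}
Fix $K\ge1$ and consider graphs $G\in\cC_{q,g}(N)$, with $N\to\infty$, such that
\begin{equation}\label{eq:near}
\Rave(G)\le\frac\tau{4\pi}\log N+K.
\end{equation}
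\begin{enumerate}
\item[(i)] In any cellular embedding of genus at most $g$, the fraction of vertices that have degree less than $q$, or lie on a face of length other than $q^*$, is at most $CK/\log\log N$, where $C=C(q,g)$.
\item[(ii)] For every $k$, the fraction of vertices whose ball of radius $k$ is isomorphic to that of $\LL_q$ tends to one.
\end{enumerate}
\end{theorem}

Optimality to leading order would not suffice here. In $T_{M^2}$, subdivide about $M^2/k$ random edges and hang a path of $k$ vertices from each new vertex. About half of the vertices now have degree at most two. Yet Thomson's principle bounds the expected average resistance by $(1+O(1/k))\Rave(T_{M^2})+O(k)$, and we may take $k\approx\sqrt{\log M}$.

\subsection{Exact results for toroidal graphs}

On the torus we can rule out even a single defect.

\begin{theorem}[Exact minimizers]\label{thm:exact}
Let $g=1$.
\begin{enumerate}
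\item[(i)] For every $K$ and all sufficiently large $N$, every $G\in\cC_{q,1}(N)$ with
\begin{equation}\label{eq:verynear}
\Rave(G)\le\frac\tau{4\pi}\log N+\kappa+\tau\cM_1+\frac KN
\end{equation}
is a twisted grid.
\item[(ii)] Let $N$ be sufficiently large and, for some integers $k,l\ge0$, equal to
\[
2(k^2+kl+l^2)\ \ (q=3),\qquad 2k\lfloor\sqrt3\,k\rfloor\ \ (q=4),\qquad k^2+kl+l^2\ \ (q=6).
\]
Then every minimizer in $\cC_{q,1}(N)$ is a twisted grid, and the error in~\eqref{eq:main} is $O(1/N)$.
\item[(iii)] For $q=6$ and $N$ as in (ii), every minimizer is isomorphic to $\LL_6/\alpha\LL_6$ for some $\alpha\in\Z[e^{i\pi/3}]$ with $|\alpha|^2=N$. If $M$ is a sufficiently large power of two, $\LL_6/M\LL_6$ is the only minimizer in $\cC_{6,1}(M^2)$.
\end{enumerate}
\end{theorem}

\section{Resistance and Green functions}\label{sec:proofs}

Positive constants $c,C$ may change from line to line. They depend only on $q$ and $g$ unless we say otherwise. Let $L$ be the graph Laplacian, $L^+$ its pseudoinverse, $\cE(F)=\langle F,LF\rangle$ and $j_u=\delta_u-\frac1N\mathbf 1$. Since $\Rave=\frac1N\operatorname{tr}L^+$,
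\[
\Rave(G)=\frac1N\sum_uR_u,\qquad
R_u:=\langle j_u,L^+j_u\rangle=\max_FJ_u(F),
\]
where $J_u(F)=2\langle F,j_u\rangle-\cE(F)$.

Put $\Phi(\zeta)=-\frac1{2\pi}\log|\zeta|$. There is a function $a$ on $\LL_q$ such that
\begin{equation}\label{eq:a}
La=\delta_0,\qquad a(0)=\kappa,\qquad a(v)=\tau\Phi(v)+O(|v|^{-2}).
\end{equation}
This is Kenyon's theorem~\cite{Ken} in the form of \cite[Definition~2.3 and Theorem~2.5]{CS}, with edge weight $\tau$ and mesh size $\delta$ given by $q\delta^2\sin(2\pi/q)=2$. Let $\cE_R$ be the bilinear energy form restricted to the edges inside $\{|v|\le R\}$. The gradient of $a$ has total flux one through the $O(R)$ edges leaving this disc, and it is $O(1/R)$ on each of them. Hence, if $f=\tau\Phi(R)+O(1/R)$ near the boundary of the disc, summation by parts gives
\begin{equation}\label{eq:parts}
\cE_R(a,f)=f(0)-\tau\Phi(R)+O(1/R).
\end{equation}
The inradius $r$ of a tile satisfies $qr^2\tau=1$ and $r>2/5$, and its circumradius is less than $1$.

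\subsection{Continuous approximation of a graph}\label{sec:surface}

Fix $G\in\cC_{q,g}(N)$ and a cellular embedding of genus at most $g$. For each vertex $v$ take a tile $P_v$, its \emph{cell}, with center $x_v$. Assign the edges at $v$ to distinct sides of $P_v$, respecting their cyclic order. Glue the two sides assigned to each edge, compatibly with the orientations, and glue each unused side to itself by folding it at its midpoint.

We obtain a closed oriented surface $S$ of area $N$. Its corner points correspond to the faces of $G$, so by Euler's formula $S$ has the genus of the embedding. It is flat except at finitely many \emph{cone points}, where the total angle is not $2\pi$. The midpoint of a fold has angle $\pi$.

Let $B$ be the set of vertices whose cell touches a cone point of angle less than $2\pi$. All angles are multiples of $\pi/6$. By the Gauss--Bonnet formula, the sum $\Theta$ of the angles at the cone points therefore satisfies
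\begin{equation}\label{eq:GB}
\Theta\le C(|B|+g),\qquad\text{and}\qquad \Theta\le C|B|\ \text{ if $S$ is a torus.}
\end{equation}
There are $O(\Theta)$ cone points, they touch $O(\Theta)$ cells, and their $R$-neighborhood has area at most $\Theta R^2/2$.

For $f\in H^1(S)$ let $\cD(f)=\int|\nabla f|^2$, and let $\cD_v$ and $\cD_B$ be the same integral over $P_v$ and over $\bigcup_{v\in B}P_v$. Let $Tf(v)$ be the mean of $f$ on $P_v$. For the $j$-th side of $P_v$, let $b_j$ be the mean of $f$ on that side minus $Tf(v)$. Let $b_j'$ be the same quantity for the cell across that side, so that $b'_j=b_j$ for a fold. Define
\[
\cQ_v(f)=\cD_v(f)-2\tau\sum_jb_j^2+\frac\tau2\sum_j(b_j+b_j')^2 .
\]
Since $b_j-b'_j$ is the increment of $Tf$ across the side,
\begin{equation}\label{eq:Q}
\cQ(f):=\sum_v\cQ_v(f)=\cD(f)-\tau\cE(Tf).
\end{equation}

\begin{lemma}\label{lem:loss}
Each form $\cQ_v$ is nonnegative, and $\sum_{v\in B}\cQ_v(f)\ge c\,\cD_B(f)$. In the tiled plane $\cQ_v$ vanishes on affine functions, so that $\cQ_v(f)\le C\sup_{|x-x_v|\le2}|\nabla^2f|^2$.
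\end{lemma}

\begin{proof}
Center $P_v$ at $0$ and let $n_j$ be its outer normals. Write $f=\xi_v\cdot x+\tilde f$ with $\xi_v=\int_{P_v}\nabla f$. Then $\cD_v(f)=|\xi_v|^2+\cD_v(\tilde f)$ and $b_j=r\,\xi_v\cdot n_j+c_j$, where $c_j$ is the contribution of $\tilde f$. The divergence theorem gives $\sum c_jn_j=0$, and so
\[
2\tau\sum b_j^2=|\xi_v|^2+2\tau\sum c_j^2 .
\]
This proves the assertion about affine functions.

Let $\bar c$ be the mean of the $c_j$, and cut $P_v$ into $q$ triangles with apex $0$. Let $\psi$ be continuous, affine on each triangle and zero at $0$, with corner values $\psi_j$ that sum to zero and increase by $c_j-\bar c$ along side $j$. The field $X=\frac{q\bar c}2x+\nabla^\perp\psi$ has constant divergence and uniformly distributed flux $c_j$ through side $j$. Hence $\int X\cdot\nabla\tilde f=\sum c_j^2$.

The two parts of $X$ are orthogonal, because their scalar product is a cyclically invariant linear function of $(\psi_j)$. Their squared norms are
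\[
q\bar c^{\,2}\,\frac{1+\tau^2/3}{8\tau}
\qquad\text{and}\qquad
\frac12\cot\frac{2\pi}q\sum(c_j-\bar c)^2+\tau\sum\psi_j^2 .
\]
The sequence $c_j-\bar c$ has no Fourier modes $0,\pm1$. It therefore vanishes if $q=3$, and otherwise $4\sin^2(2\pi/q)\sum\psi_j^2\le\sum(c_j-\bar c)^2$. In all three cases $\int|X|^2\le\frac5{18\tau}\sum c_j^2$. By Cauchy--Schwarz, $2\tau\sum c_j^2\le\frac59\cD_v(\tilde f)$, whence
\begin{equation}\label{eq:coercive}
\cQ_v(f)\ge\frac49\int_{P_v}|\nabla f-\xi_v|^2+\frac\tau2\sum_j(b_j+b_j')^2 .
\end{equation}

Put $\eps_v=\cQ_v(f)^{1/2}$. By the trace inequality, on each side of $P_v$ the function $f$ is within $C\eps_v$ in $L^2$ of an affine function with gradient $\xi_v$. Unfold two cells $P_v,P_{v'}$ along a glued side, with $v'=v$ for a fold. The traces agree, so the tangential component of $\xi_v-\xi_{v'}$ is $O(\eps_v+\eps_{v'})$. The last term of~\eqref{eq:coercive} gives the same bound for the normal component. Going around a cone point of angle $\theta<2\pi$ takes at most five such steps and rotates the gradient by $\theta$. Thus $|1-e^{i\theta}|\,|\xi_v|\le C\sum\eps_{v'}$, where the sum runs over the cells at that point. Squaring and summing over these points gives $\cD_B(f)\le C\sum_{v\in B}\eps_v^2$.
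\end{proof}

The \emph{flat radius} $\rho(x)$ is the largest radius of an open disc on which the exponential map at $x$ avoids the cone points and is injective. It is $1$-Lipschitz, and $\pi\rho^2\le N$. We write $\rho_u=\rho(x_u)$, so $\rho_u>2/5$. Far from the cone points, a small flat radius forces a thin tube.

\begin{lemma}\label{lem:tube}
Let $D\ge1$, $R\ge2D$ and $N>5R^2$. Suppose that $\rho(x)\le D$ and that no cone point is within $100R$ of $x$. Then, for some $\ell\in[1,2D]$ and after a rotation, the exponential map at $x$ embeds the cylinder $Z_x=\{|\operatorname{Im}\zeta|<2R\}/\ell\Z$ in $S$. Every holomorphic function $z$ on its core $Z'_x=\{|\operatorname{Im}\zeta|<R\}/\ell\Z$ satisfies
\begin{equation}\label{eq:tube}
|z'(0)|^2\le Ce^{-2\pi R/D}\int_{Z'_x}|z'|^2 .
\end{equation}
For fixed $y$, the points $x$ with $y\in Z_x$ form a set of area $O(R^2)$ that contains $O(R^2)$ centers.
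\end{lemma}

\begin{proof}
Suppose that $\exp\zeta=\exp\zeta'$ with $|\zeta|,|\zeta'|\le5R$. Then $\exp\circ\,\sigma=\exp$, wherever both sides are defined in $\{|\zeta|<100R\}$, for an orientation-preserving symmetry $\sigma$ of the tiling with $\sigma\zeta=\zeta'$. A nontrivial rotation would have angle at least $\pi/3$, hence a fixed point within $15R$ of $0$, where $\exp$ would not be locally injective. So $\sigma$ is a translation.

The shortest such period has length $\ell\in[1,2D]$, and we take it to be real. If $\exp$ were not injective on $Z_x$, there would be an independent period of length at most $5R$. A flat torus of area at most $5R^2$ would then cover $S$, which is impossible.

The Fourier series $z'=\sum c_ke^{2\pi ik\zeta/\ell}$ has no constant term, and
\[
\int_{Z_x'}|z'|^2=\ell^2\sum_{k\ne0}|c_k|^2\,\frac{\sinh(4\pi|k|R/\ell)}{2\pi|k|}.
\]
Cauchy--Schwarz gives~\eqref{eq:tube}. Finally, if $y\in Z_x$, then $x$ is reached from $y$ by a straight segment of length at most $3R$ that avoids the cone points.
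\end{proof}

\subsection{Bounds for a single vertex}

A surface with cone points is a Riemann surface. Choose a smooth conformal metric of unit area on it, with Green function $\cG_0$ and Robin function $m_0$. The density $w$ of $\mu$ is in $L^p$ for some $p>1$. With $U=\int\cG_0(\cdot,y)\ud\mu(y)$,
\begin{equation}\label{eq:change}
\begin{aligned}
\cG(x,y)&=\cG_0(x,y)-U(x)-U(y)+\textstyle\int U\ud\mu,\\
m&=m_0+\tfrac1{4\pi}\log(|S|w)-2U+\textstyle\int U\ud\mu .
\end{aligned}
\end{equation}
Integration gives Morpurgo's formula~\cite{Mor}
\begin{equation}\label{eq:Mor}
\cM(S)=\int m_0w+\frac1{4\pi}\int w\log w-\iint\cG_0(x,y)w(x)w(y).
\end{equation}
The right-hand side is continuous in $L^p$, so $\cM(S)\ge\cM_g$ also holds in the presence of cone points.

The next estimate is uniform over all surfaces. Its proof is the truncation argument of~\cite{BG}.

\begin{lemma}\label{lem:grad}
Let $-\Delta h$ be a difference of two probability measures on a closed Riemann surface. Then $\int_{\{t<h<t'\}}|\nabla h|^2\le t'-t$. In any holomorphic chart onto a disc of radius $s$, the Euclidean integral of $|\nabla h|$ over the disc is at most $Cs$.
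\end{lemma}

\begin{proof}
By smoothing we may assume that $h$ is smooth. The first claim follows by testing the equation against $\min(t',\max(h,t))$. For the second, let $s=1$ and let $0$ be a median of $h$ on the disc. The Sobolev--Poincar\'e inequality bounds the $L^4$ norm of $\min(t,\max(h,-t))$ by $C\sqrt t$. So $\{|h|\ge t\}$ has area at most $Ct^{-2}$ in the disc. By Cauchy--Schwarz, the integral of $|\nabla h|$ is $O(1)$ over $\{|h|<1\}$ and $O(2^{-k/2})$ over $\{2^k\le|h|<2^{k+1}\}$.
\end{proof}

Return to the surface of a graph. In an isometric chart, $\Delta_y(\cG(y,x)-\Phi(y-x))=1/N$. The $y$-gradient of this function is thus harmonic in each variable. Lemma~\ref{lem:grad} and the mean value property give
\begin{equation}\label{eq:reg}
\big|\nabla_y^k\big(\cG(y,x)-\Phi(y-x)\big)\big|\le C_ks^{-k}\qquad(k\ge1),
\end{equation}
where $s$ is the distance from $y$ to the boundary of the chart.

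Let $P_u'$ be the disc of radius $1/5$ about $x_u$, and let $m_u=\int_{P_u}m$. Note that $\frac1N\sum m_u=\frac1{4\pi}\log N+\cM(S)$. For $y\in P'_u$ define
\[
h_y=\cG(\cdot,y)-\big(\Phi(\cdot-y)-\Phi(1/5)\big)_+,\qquad h_u=h_{x_u}.
\]
Then $-\Delta h_y$ is the uniform probability measure on a circle minus $\mu$, and therefore
\begin{equation}\label{eq:Dh}
\int h_y\ud\mu=O(1/N),\qquad \cD(h_y)=m(y)+\Phi(1/5)+O(1/N).
\end{equation}
In the flat disc about $x_u$ we identify the cells with tiles of the plane and write
\[
\cG(\exp\zeta,x_u)=m(x_u)+\Phi(\zeta)+e(\zeta).
\]

\begin{lemma}\label{lem:vertex}
The following estimates hold.
\begin{enumerate}
\item[(a)] For all $u$ and $y\in P_u'$, we have $R_u\ge\tau m_u+c\,\cD_B(h_y)-C$.
\item[(b)] Let $\rho=\rho_u\ge20$, and let $V_u$ be the set of vertices whose centers are within $\rho/2$ of $x_u$. Then
\begin{align*}
R_u\ge{}&\tau m(x_u)+\kappa+\tau\sum_{v\in V\setminus V_u}\cQ_v(h_u)-\tau\sum_{v\in\LL_q\setminus V_u}\cQ_v(\Phi)\\
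&-C\Big(\frac1N+\frac{\log\rho}{\rho^3}+\rho\sup_{|\zeta|\le2\rho/3}|\nabla^3e|\Big).
\end{align*}
\item[(c)] For all $u$, we have $R_u\ge\tau m_u+\kappa+c_0\cD_B(h_u)-C\rho_u^{-2}$, where $c_0>0$ is a small constant.
\item[(d)] If $G$ is a twisted grid whose periods have length at least $\sqrt N/2$, then
\[
\Rave(G)=\frac\tau{4\pi}\log N+\kappa+\tau\cM(S)+O(1/N).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use the interior of $P_u$ as a chart and integrate~\eqref{eq:reg} along segments to $x_u$. For $x\in P_u$ and $y\in P'_u$, the symmetric function $\cG(x,y)-\Phi(x-y)$ differs from both $m(x)$ and $m(y)$ by $O(1+|\log\operatorname{dist}(x,\partial P_u)|)$. Hence $m(y)$ and $Th_y(u)$ both equal $m_u+O(1)$. By~\eqref{eq:Q},
\begin{equation}\label{eq:J}
J_u(\tau Th_y)=2\tau\Big(Th_y(u)-\int h_y\ud\mu\Big)-\tau\cD(h_y)+\tau\cQ(h_y).
\end{equation}
Now apply~\eqref{eq:Dh} and Lemma~\ref{lem:loss}.

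(b) We correct the test function at the lattice scale. Let $\Phi_*=\min(\Phi,\Phi(1/5))$, and on $\LL_q$ put $t=\tau T\Phi_*$ and $\psi_0=a-t$. Every quadratic polynomial $p$ satisfies $\tau LTp=-\Delta p$. Together with~\eqref{eq:a}, this gives $\psi_0=O(|v|^{-2})$ and $L\psi_0=O(|v|^{-3})$. Summing the definition of $\cQ_v$ over a disc gives
\[
\cE_R(t,t)=\tau\big(\Phi(1/5)-\Phi(R)-\cQ(\Phi_*)\big)+O(1/R).
\]
Using~\eqref{eq:parts} for $\cE_R(a,a)$ and $\cE_R(a,t)$, we find
\begin{equation}\label{eq:psi}
\cE(\psi_0)=\kappa-2t(0)+\tau\Phi(1/5)-\tau\cQ(\Phi_*).
\end{equation}

Let $\psi=\chi\psi_0$, where $\chi$ is $4/\rho$-Lipschitz, equal to $1$ on $\{|v|\le\rho/4\}$ and equal to $0$ on $\{|v|\ge\rho/2\}$. Then $\sum|\psi|=O(\log\rho)$. Since $h_u=m(x_u)+\Phi_*+e$ and $\Delta e=1/N$, on $V_u$ we have
\begin{equation}\label{eq:residual}
L\psi=L\psi_0+O(\rho^{-3}),\qquad j_u-\tau LTh_u=L\psi_0+O(\rho^{-3}).
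\end{equation}
For $F=\tau Th_u+\psi$ it follows that
\[
J_u(F)-J_u(\tau Th_u)=\langle\psi,\,2(j_u-\tau LTh_u)-L\psi\rangle=\cE(\psi_0)+O(\rho^{-3}\log\rho).
\]
Also $Te(u)=O(N^{-1}+\rho^{-3})$. Combining this with~\eqref{eq:Dh}, \eqref{eq:J} and~\eqref{eq:psi}, we obtain
\begin{equation}\label{eq:JF}
J_u(F)=\tau m(x_u)+\kappa+\tau\big(\cQ(h_u)-\cQ(\Phi_*)\big)+O(N^{-1}+\rho^{-3}\log\rho).
\end{equation}

For $v\in V_u$ we have $\cQ_v(h_u)=\cQ_v(\Phi_*)+2\cQ_v(\Phi_*,e)+\cQ_v(e)$, with $0\le\cQ_v(e)\le C\rho^{-4}$. To sum the mixed terms, expand $e$ at $0$ into an affine function, a harmonic quadratic, $|\zeta|^2/4N$ and a remainder.
\begin{itemize}
\item The affine part contributes nothing. Neither does the harmonic quadratic, whose average under the rotations by multiples of $2\pi/q$ is zero.
\item The same symmetry about $x_v$ shows that $\cQ_v(\cdot,|\zeta|^2)$ annihilates harmonic quadratics. Hence $\cQ_v(\Phi_*,|\zeta|^2)=O((1+|v|)^{-3})$, and the third part contributes $O(1/N)$.
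\item The remainder contributes at most $C\sum_{V_u}(1+|v|)^{-1}\sup|\nabla^3e|\le C\rho\sup|\nabla^3e|$.
\end{itemize}

(c) For $\rho_u<20$ use (a). Otherwise, \eqref{eq:reg} and harmonicity in both variables give $|\nabla^km|\le C_k\rho^{-k}$ on $P_u$. So, for a constant $c_q>0$,
\begin{equation}\label{eq:mu}
m_u=m(x_u)+c_q\Delta m(x_u)+O(\rho^{-3})=m(x_u)+O(\rho^{-2}).
\end{equation}
Since $B\cap V_u=\emptyset$ and $\cQ_v(\Phi)=O(|v|^{-4})$, the claim follows from (b) and Lemma~\ref{lem:loss}.

(d) Here $\rho\ge\sqrt N/4$ and $m$ is constant. By Lemma~\ref{lem:grad}, $\nabla^kh_u=O(\rho^{-k})$ outside $\{|\zeta|<\rho/4\}$. The preceding computation gives $J_u(F)=\tau m+\kappa+O(1/N)$. As in~\eqref{eq:residual}, the residual $j_u-LF$ is $O(N^{-3/2})$ at every vertex. The graph is vertex-transitive with diameter $O(\sqrt N)$, so its spectral gap is at least $c/N$. Therefore $0\le R_u-J_u(F)\le CN\|j_u-LF\|_2^2=O(1/N)$.
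\end{proof}

\subsection{Bounds for the mass of a surface}

In this subsection $S$ is any oriented surface of genus at most $g$, smooth or with cone points. We first show that a bound on the mass prevents the area from concentrating, even if the conformal structure degenerates.

\begin{lemma}\label{lem:chart}
We have $\cM(S)\ge-C$. Suppose that $\cM(S)\le K$, where $K\ge1$, and that $\mu(E_0)\ge\delta>0$. Then, with $A=e^{CK/\delta}$, there are a holomorphic chart $z$ onto $\{|z|<2\}$ and a set $E\subset E_0\cap\{|z|<1\}$ such that
\[
\mu(E)\ge1/A,\qquad \ud\mu\le A\ud^2z\ \text{ on }E.
\]
\end{lemma}

\begin{proof}
There is a continuous conformal metric on $S$, with distance $d$, such that:
\begin{itemize}
\item every point is the center of a holomorphic chart onto the unit disc in which the metric lies between $c|\mathrm dz|$ and $C|\mathrm dz|$;
\item every ball of radius $t$ has area at most $C\min(t,t^2)$.
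\end{itemize}
On the sphere take the round metric, and on a torus take the flat metric whose shortest period is $1$. In higher genus divide the hyperbolic length element by the minimum of $1$ and the injectivity radius. By the collar theorem~\cite[Chapter~4]{Bus}, the result consists of a part of bounded area and at most $3g-3$ pieces that are uniformly bi-Lipschitz to flat cylinders of circumference $1$.

In this proof $w$ is the density of $\mu$ in this metric. Put $\Psi(x,y)=w(x)w(y)d(x,y)^4$. We claim that
\begin{equation}\label{eq:pair}
m(x)+m(y)-2\cG(x,y)\ge\frac1{4\pi}\log\big(|S|^2\Psi(x,y)\big)-C.
\end{equation}
Let $h=\cG(\cdot,x)-\cG(\cdot,y)$ and $d=d(x,y)$. In the charts centered at $x$ and $y$ write $h=\alpha+\Phi(z)+o(1)$ and $h=\beta-\Phi(z)+o(1)$, respectively. Then~\eqref{eq:pair} says that $\alpha-\beta\ge\frac1\pi\log d-C$.

If $d$ is small, both points lie near the center of one chart. There $h$ minus its two logarithms is harmonic, with bounded gradient by Lemma~\ref{lem:grad}, and the claim follows. If $d\ge c$, the same lemma shows that the two expansions hold with error $O(1)$ on disjoint discs of fixed radius. Outside these discs $\beta-C\le h\le\alpha+C$ by the maximum principle, so the energy of $h$ there is at most $\alpha-\beta+2C$. Testing against $\min(d(x,\cdot),d)$, whose energy is at most $Cd$, gives
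\[
d\le C+C\sqrt{d\,(\alpha-\beta+2C)}.
\]
Hence $\alpha-\beta\ge cd-C$, and~\eqref{eq:pair} is proved.

By symmetry and the area bound,
\[
(\mu\otimes\mu)\{\Psi\le t\}\le2\iint\min\Big(w(x),\frac{t}{w(x)d(x,y)^4}\Big)\ud y\ud\mu(x)\le C\sqrt t .
\]
So the negative part of $\log\Psi$ has bounded integral. Integrating~\eqref{eq:pair} yields
\[
\iint\log_+\Psi\ud\mu\ud\mu\le8\pi\cM(S)+C,
\]
and in particular $\cM(S)\ge-C$.

By Markov's inequality there are $y,y'$ with $\Psi(y,y')\ge c$ such that $\log_+\Psi(\cdot,y)$ and $\log_+\Psi(\cdot,y')$ have integrals at most $CK$. Say $w(y)\ge w(y')$, and put $s=w(y)^{-1/2}$. For every $x$,
\[
w(y)d(x,y)^4+w(y')d(x,y')^4\ge\max\big(s^{-2}d(x,y)^4,\ cs^2\big).
\]
Let $A_1,A_2,\dots$ denote quantities of the form $e^{CK/\delta}$. By Markov's inequality again,
\[
w(x)\le A_1\frac{s^2}{(s+d(x,y))^4}
\]
on a set $E_1\subset E_0$ with $\mu(E_1)\ge\delta/2$. The linear area bound gives $\delta/2\le CA_1/s$, so $s\le A_2$. The quadratic area bound shows that a part of $E_1$ of measure at least $\delta/4$ lies within $A_3s$ of $y$. Cover this part by $A_4$ balls of radius $c\min(s,1)$, and let $E$ be its intersection with the ball that carries most of it. The chart at the center of this ball, suitably restricted and rescaled, has the required properties.
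\end{proof}

We now compute $\cM_0$, following Morpurgo, and $\cM_1$. The use of the isoperimetric profile of the torus in this problem is due to Lin and Lucia~\cite{LinLucia}. The additional points here are the treatment of long tori and the stability estimate.

\begin{lemma}\label{lem:torus}
The identities~\eqref{eq:M01} hold. If $S$ has genus at most one and $\cM(S)\le\cM_1+c$, then $S$ is conformal to a flat torus of unit area whose periods have length at least $1$. The density $w$ of $\mu$ on this torus satisfies
\[
\int w\log w\le C(\cM(S)-\cM_1).
\]
\end{lemma}

\begin{proof}
Write $\Ent=\int w\log w$. The round sphere has mass $-(1+\log\pi)/4\pi$. On it, $4\pi\iint\cG_0ww\le\Ent$ for every probability density $w$~\cite{Bec,CL}. By~\eqref{eq:Mor}, this gives $\cM_0$.

Let $S$ be conformal to $\mathbb C/(\Z+\omega\Z)$, with $|\operatorname{Re}\omega|\le\frac12$, $|\omega|\ge1$ and $b=\operatorname{Im}\omega$. By Kronecker's limit formula the flat metric has mass
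\[
\cM^{\rm flat}(\omega)=-\frac1{4\pi}\log\big(4\pi^2b|\eta(\omega)|^4\big),
\]
where $\eta$ is Dedekind's function. This is minimal exactly for the hexagonal torus, $\omega_0=e^{i\pi/3}$; see~\cite{OPS,DS}. The classical value $|\eta(\omega_0)|=3^{1/8}\Gamma(1/3)^{3/2}/2\pi$ gives
\[
e^{-4\pi\cM^{\rm flat}(\omega_0)}=\frac{3\,\Gamma(1/3)^6}{8\pi^2}=14.04\ldots
\]

Normalize the flat area to $1$. A region of area $t$ has squared perimeter at least $4\pi/k(t)$, where $k(t)=\max(\frac1t,\pi b,\frac1{1-t})$~\cite{HHM}. Let $w^*$ be the decreasing rearrangement of $w$ on $[0,1]$, and put $Y(t)=\int_0^t(w^*-1)$. This function is concave, and $0\le Y\le1-t$. For smooth $f$, the Hardy--Littlewood and P\'olya--Szeg\H o inequalities give
\[
2\int f(w-1)-\cD(f)\le\int_0^1\Big(2|(f^*)'|Y-\frac{4\pi}k|(f^*)'|^2\Big)\le\frac1{4\pi}\int_0^1kY^2 .
\]
The supremum of the left-hand side is $\iint\cG_0ww$. Hence
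\begin{equation}\label{eq:rearr}
4\pi\big(\cM(S)-\cM^{\rm flat}(\omega)\big)\ge\Big[\Ent-\int_0^1\frac{Y^2}{t(1-t)}\Big]+\int_0^1\Big(\frac1{t(1-t)}-k\Big)Y^2 .
\end{equation}
The bracket is nonnegative: this is the spherical inequality for the rotationally symmetric density $w^*$.

Suppose first that $b\ge1$. The last integral in~\eqref{eq:rearr} is at least $-I(\pi b)$, where
\[
I(\beta)=\int_0^1\Big(\beta-\frac1{t(1-t)}\Big)_+(1-t)^2\ud t .
\]
We have $I=0$ for $\beta\le4$. For $\beta>4$,
\[
I'(\beta)=\frac13\Big(1-\frac1\beta\Big)\sqrt{1-\frac4\beta}\le\frac13-\frac1\beta,
\]
because $(\beta-1)^2(\beta-4)=\beta(\beta-3)^2-4$. Thus $I(\pi b)+\log b-\pi b/3$ is nonincreasing for $b\ge1$. The product formula for $\eta$ now gives
\[
e^{-4\pi\cM(S)}\le4\pi^2e^{-\pi/3}\prod_{j\ge1}(1+e^{-2\pi j})^4<13.96 .
\]
For spheres $e^{-4\pi\cM(S)}\le\pi e<9$. All these surfaces exceed the hexagonal mass by a fixed amount.

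Suppose next that $b\le1$, so that the periods have length at least $1$. Then $\frac1{t(1-t)}-k\ge\frac12$. Put $\eps=4\pi(\cM(S)-\cM^{\rm flat}(\omega_0))$. By~\eqref{eq:rearr},
\[
\int Y^2\le2\eps,\qquad \Ent\le\eps+\int\frac{Y^2}{t(1-t)}.
\]
In particular $\eps\ge0$, which determines $\cM_1$. Concavity gives $\max Y\le\sqrt{6\eps}$. Let $\sigma=2\sqrt{6\eps}$, and assume $\sigma\le\frac12$. Integration by parts and the entropy inequality give
\[
\int\frac{Y^2}{t(1-t)}\le\frac12\int w^*\,\sigma\log\frac{1-t}t\le\frac12\Big(\Ent+\log\frac{\pi\sigma}{\sin\pi\sigma}\Big)\le\frac12\Ent+C\eps .
\]
Hence $\Ent\le C\eps$.
\end{proof}

\subsection{Analysis for nearly optimal graphs}

\noindent{\it Proof of Theorem~\ref{thm:local}:}
Average Lemma~\ref{lem:vertex}(a) over $y\in P_u'$ and over $u$. Since $\cM(S)\ge-C$, assumption~\eqref{eq:near} gives
\begin{equation}\label{eq:budget}
\cM(S)\le CK,\qquad \int_{\bigcup_uP'_u}\cD_B(h_y)\ud\mu(y)\le CK .
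\end{equation}

(i) If $B\ne\emptyset$, apply Lemma~\ref{lem:chart} to $E_0=\bigcup_{v\in B}P'_v$, with $\delta=\pi|B|/25N$. We shall prove that
\begin{equation}\label{eq:logN}
\log N\le CA^6 .
\end{equation}
We may assume $N\ge2A$. Work in the chart $z$. For $x,y,y'\in E$, Lemma~\ref{lem:grad} shows that $\nabla_x(\cG(x,y)-\cG(x,y'))$ differs from $\nabla\Phi(x-y)-\nabla\Phi(x-y')$ by $O(1)$. Thus
\[
\frac1{|x-y|}\le\frac1{|x-y'|}+C\big(1+|\nabla_x\cG(x,y)|+|\nabla_x\cG(x,y')|\big).
\]
Let $E_x$ be $E$ minus the cell of $x$, so that $\mu(E_x)\ge1/2A$. Average over $y'\in E_x$; the mean of $|x-y'|^{-1}$ is at most $CA^2$. Then square, and integrate over $y\in E_x$ and $x\in E$. Using $\mathrm d\mu\le A\ud^2z$, the conformal invariance of energy and~\eqref{eq:budget}, we get
\[
\int_E\int_{E_x}\frac{\mathrm d\mu(y)\ud\mu(x)}{|x-y|^2}\le CA^4+CAK\le CA^4 .
\]

On the other hand, for $t\le1$ partition the unit disc into $O(t^{-2})$ sets of diameter at most $t$. By Cauchy--Schwarz, the pairs in $E\times E$ at distance at most $t$ have measure at least $ct^2A^{-2}$. Pairs in the same cell have measure at most $1/N$. The double integral is therefore at least
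\[
2\int_{N^{-1/2}}^1\big(ct^2A^{-2}-N^{-1}\big)t^{-3}\ud t\ge cA^{-2}\log N-1 .
\]
This proves~\eqref{eq:logN}, that is, $|B|\le CKN/\log\log N$.

Every vertex of degree less than $q$ belongs to $B$. A face of length other than $q^*$ corresponds either to a cone point or to a flat corner at the end of a fold. So (i) follows from~\eqref{eq:GB}.

(ii) It suffices to show that $\mu\{\rho\le D\}\to0$ for each $D\ge1$. Suppose that this measure is at least $2\delta$ along a subsequence, and fix a large $R$. By the bound on $|B|$ and~\eqref{eq:GB}, the $100R$-neighborhood of the cone points has measure $o(1)$. Hence the points to which Lemma~\ref{lem:tube} applies form a set $E_0$ with $\mu(E_0)\ge\delta$. Take $E$, $z$ and $A$ from Lemma~\ref{lem:chart}; here $A$ depends neither on $R$ nor on $N$.

Let $\alpha(x)$ be the $z$-area of the part of $Z_x$ that lies in the chart. By the last assertion of Lemma~\ref{lem:tube}, $\int_E\alpha\ud\mu\le CR^2/N$. Choose $x\in E$ with $\alpha=\alpha(x)\le CAR^2/N$.

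We claim that $Z_x'$ lies in the chart. Otherwise it meets every circle $\{|z|=t\}$ with $1<t<2$. Each such circle is either contained in $Z_x$ or has length at least $1$ inside $Z_x$, measured in $S$. The values of $t$ of the first kind have measure at most $\alpha$. By the coarea formula and Cauchy--Schwarz, those of the second kind have measure at most $\sqrt{8RD\alpha}$. This is impossible for large $N$.

Now~\eqref{eq:tube} and the density bound on $E$ give
\[
\frac1{AN}\le|z'(0)|^2\le Ce^{-2\pi R/D}\,\frac{AR^2}N,
\]
which is false for large $R$.\hfill$\square$

\medskip
We have shown in particular that $\frac1N\sum\rho_u^{-2}\to0$. By Lemma~\ref{lem:vertex}(c), graphs satisfying~\eqref{eq:near} therefore also satisfy
\begin{equation}\label{eq:lower}
\Rave(G)\ge\frac\tau{4\pi}\log N+\kappa+\tau\cM(S)-o(1).
\end{equation}

\subsection{Construction of asymptotically optimal graphs}

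\noindent{\it Proof of Theorem~\ref{thm:min}:}
In view of~\eqref{eq:lower} and Lemmas~\ref{lem:chart} and~\ref{lem:torus}, only the upper bound in~\eqref{eq:main} remains. We cover a given surface with large patches of lattice.

Fix a smooth oriented surface $X$ of unit area and genus at most $g$, and fix $\eps>0$. Take a fine geodesic triangulation for the constant curvature metric in its conformal class. Each triangle has a neighborhood with a holomorphic chart in which its sides are circular arcs or segments. If the triangles are small, we can scale the charts so that each triangle has its true area and the area density is between $e^{-\eps}$ and $e^\eps$. Constants may now depend on these choices.

Multiply all lengths and all charts by $\sqrt{N'}$, and overlay each triangle with the plane tiling in general position. This divides $X$ into $N'+O(\sqrt{N'})$ whole tiles and order $\sqrt{N'}$ cut pieces. Each piece is a disc bounded by $O(1)$ arcs, and each arc is shared with one neighbor.

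Put a vertex in each whole tile. In each cut piece put a path with one vertex for each arc, in cyclic order. Draw one edge across each arc. The graph is simple and connected, it is embedded in $X$, and its degrees are at most $q$. We obtain exactly $N$ vertices by taking $N'=N-\lceil C\sqrt N\rceil$ and subdividing each path edge $O(1)$ times.

Given a vertex $u$, choose an interior point $x$ of its piece, namely the center if the piece is a whole tile. Send across each arc the flux of $-\nabla\cG(\cdot,x)$, and complete the flow along the paths. We get a flow $\theta_u$ with divergence $\delta_u-p$, where $p$ is a probability vector independent of $u$. By Thomson's principle, and because a variance is smallest about the mean,
\[
\Rave\le\frac1N\sum_u\langle\delta_u-p,L^+(\delta_u-p)\rangle\le\frac1N\sum_u\|\theta_u\|^2 .
\]
This remains true if we add a divergence-free flow to $\theta_u$. At distance $d$ from $x$ we have $\nabla^k\cG=O(d^{-k})$ for $k=1,2$, and $\theta_u=O(1/(1+d))$. So $\|\theta_u\|^2=O(\log N)$, and the $O(N^{3/4})$ vertices within $N^{1/4}$ of the sides of the triangles contribute $o(1)$.

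For any other $u$, let $R=N^{1/8}$ and center the chart at $x$. Then $\cG=m'+\Phi(\zeta)+e$, where $m'\le m(x)+\eps$, $e(0)=0$ and $\nabla e=O(N^{-1/2})$. Let $\theta^0$ be the flow on $\LL_q$ given by the fluxes of $-\nabla\Phi$, and let $\theta^1$ be the current with potential $a$. Their difference is divergence-free, and it is $O(|\zeta|^{-2})$ by~\eqref{eq:a}. It is therefore given by the increments of a stream function on the corners of the tiles, whose oscillation near $\{|\zeta|=R\}$ is $O(1/R)$.

Replace the stream function of $\theta^1-\theta^0$ by one of these boundary values outside the circle, and add the resulting flow to $\theta_u$. The new flow is $\theta^1+O(N^{-1/2})$ inside the circle, is $O(1/R)$ on $O(R)$ edges near it, and is unchanged outside. By~\eqref{eq:parts}, the first two parts have energy $\kappa-\tau\Phi(R)+o(1)$.

For a whole tile outside the circle, at distance $d$ from $x$, half the sum of the squared fluxes is
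\[
\tfrac12(2r\tau)^2\,\tfrac q2\,|\nabla\cG|^2+O(d^{-3})=\tau\int_{\rm tile}|\nabla\cG|^2+O(d^{-3}).
\]
There are $O(d)$ cut pieces within distance $d$ of $x$, so they contribute $O(N^{-1/4})$ in total. By Green's formula, the integral of $|\nabla\cG|^2$ outside the circle is $m'+\Phi(R)+o(1)$. The energy of the flow is thus at most $\tau m(x)+\kappa+\tau\eps+o(1)$, uniformly in $u$.

The Robin function of the enlarged surface is that of $X$ plus $\frac1{4\pi}\log N'$. Average over $u$, and let $N\to\infty$ and then $\eps\to0$. We obtain
\[
\limsup_{N\to\infty}\Big(R^*_{q,g}(N)-\frac\tau{4\pi}\log N\Big)\le\kappa+\tau\cM(X).
\]
Taking the infimum over $X$ completes the proof.\hfill$\square$

\subsection{Analysis for the torus}

To prove Theorem~\ref{thm:exact} we must weigh the cost of one defect against the errors $C\rho_u^{-2}$ of Lemma~\ref{lem:vertex}(c). Around a single defect these errors add up to order $\log N$, which is as large as the cost. We therefore need a summable error.

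Let $G$ satisfy~\eqref{eq:verynear}, with $N$ large. By~\eqref{eq:lower}, $\cM(S)\le\cM_1+o(1)$, so Lemma~\ref{lem:torus} applies. Identify $S$ conformally with a flat torus of area $N$, with coordinate $z$ and periods of length at least $\sqrt N$. The area element of $S$ is $w\ud^2z$, and $\log w$ is harmonic away from the cone points. With $\phi(w)=w\log w-w+1$,
\begin{equation}\label{eq:H}
H:=\int\phi(w)\ud^2z\le CN(\cM(S)-\cM_1).
\end{equation}
We shall use the inequalities $\phi(w)\ge(\sqrt w-1)^2$ and $\phi(w)\ge\frac12-w$.

For a large parameter $W$, call $u$ \emph{tame} if $1/W\le w(x_u)\le W$. On each flat disc $z$ lifts to a univalent function. By Koebe's distortion theorem, $w$ varies by a bounded factor on $P'_u$, so a vertex that is not tame contributes at least $c\log W$ to $H$. By Koebe's quarter theorem, a tame cell contains a $z$-disc of radius $c/\sqrt W$ about its center. Hence
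\begin{equation}\label{eq:tame}
\begin{gathered}
\text{at most $CH/\log W$ vertices are not tame,}\\
\text{a $z$-disc of radius $s\ge1$ contains at most $CWs^2$ tame centers.}
\end{gathered}
\end{equation}
Let $\err_u$ be the least nonnegative number such that
\[
R_u\ge\tau m_u+\kappa+c_0\cD_B(h_u)-\err_u .
\]
We know that $\err_u\le C\rho_u^{-2}$.

\begin{lemma}\label{lem:typical}
Let $u$ be tame, and put $\rho=\rho_u$ and $\lambda=\min(\rho,\sqrt N/\rho)^{1/100}$. Suppose that $\lambda\ge\lambda_0(W)$, a sufficiently large constant. Suppose also that the $z$-disc $\cB$ of radius $\lambda^2\rho$ about $x_u$ contains at most $\rho^{1/20}$ cone points, and that $\int_\cB\phi(w)\ud^2z\le\rho$. Then some cone point is within $z$-distance $3\rho$ of $x_u$, and
\[
\err_u\le C\lambda^{-1}\rho^{-2}.
\]
\end{lemma}

\begin{proof}
The idea is that the lattice continues past the defects in most directions, so that the two sums in Lemma~\ref{lem:vertex}(b) almost cancel. Let $z(x_u)=0$ and $s=\rho^{4/5}$. Note that $\rho\ge\lambda^{100}$ and $N\ge\lambda^{200}\rho^2$.

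\emph{The metric.} Call a point $z_0$ \emph{clear} if $|z_0|\le3\lambda\rho$ and no cone point is within $2s$ of it. On the disc of radius $2s$ about a clear point, $(\sqrt w-1)^2$ has mean at most $\rho^{-3/5}$. Since $(\log w)_+$ is subharmonic and at most $2|\sqrt w-1|$, we have $\log w\le C\rho^{-3/10}$ within $3s/2$ of $z_0$. At some point within $s$ of $z_0$ we also have $\log w\ge-C\rho^{-3/10}$. Harnack's inequality then gives
\begin{equation}\label{eq:clear}
|\log w|+s|\nabla\log w|\le C\rho^{-3/10}\qquad\text{within $s$ of }z_0.
\end{equation}

\emph{The exponential map.} By the quarter theorem, all cone points satisfy $|z|\ge\rho/4\sqrt W$. Write $z(\zeta)$ for $z(\exp\zeta)$, rotated so that $z'(0)>0$. Since $w=|z'|^{-2}$, as long as a ray of length at most $2\lambda\rho$ passes through clear points, \eqref{eq:clear} gives
\begin{equation}\label{eq:develop}
|z''|\le C\rho^{-11/10},\qquad|z'-1|\le C\lambda\rho^{-1/10},\qquad|z-\zeta|\le C\lambda^2\rho^{9/10}.
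\end{equation}
For $i=1,2$ let $\Omega_i$ consist of the $\zeta$ with $|\zeta|<2\lambda\rho/i$ such that the segment $[0,\zeta]$ stays farther than $i\lambda^3\rho^{9/10}$ from the $z$-coordinates of the cone points in $\cB$. By continuity along rays, $\exp$ is defined on $\Omega_1$, its image is clear, and~\eqref{eq:develop} holds there.

The map $\exp$ is injective on $\Omega_2$. Indeed, two points with the same image are within $C\lambda^2\rho^{9/10}$ of each other. They thus lie in a disc contained in $\Omega_1$, on which $|z'-1|<1$.

If no cone point had $|z|\le3\rho$, then $\Omega_2$ would contain $\{|\zeta|<2\rho\}$, contradicting the definition of $\rho$. This proves the first assertion. On the other hand, the nearest cone point $z_1$ satisfies $|z_1|\ge9\rho/10$. Otherwise, take $\zeta_1\in\Omega_1\cap[0,z_1]$ within $2\lambda^3\rho^{9/10}$ of $z_1$. By the quarter theorem, the image of the flat disc of radius $\rho/10$ about $\zeta_1$ would contain $z_1$.

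It follows that $\Omega_2$ contains $\{|\zeta|\le3\rho/4\}$. Its complement is contained in $\{|\zeta|\ge\lambda\rho\}$ together with at most $\rho^{1/20}$ sectors of angle $C\lambda^3\rho^{-1/10}$. Since $\cQ_v(\Phi)=O(|v|^{-4})$,
\begin{equation}\label{eq:shadow}
\sum_{v\in\LL_q\setminus\Omega_2}\cQ_v(\Phi)\le C\lambda^{-2}\rho^{-2}.
\end{equation}

\emph{The Green function.} In $\cB$ we can write
\[
\cG(z,x_u)=\Phi(z)+\frac{|z|^2}{4N}-\frac1N\,\Phi*\big((w-1)\mathbf 1_\cB\big)+k(z),
\]
with $k$ harmonic. Consider derivatives of order $j=1,2$ at a clear point. By Lemma~\ref{lem:grad}, those of $k$ are $O((\lambda^2\rho)^{-j})$. Cauchy--Schwarz gives $\int_\cB|w-1|\le C\lambda^2\rho^{3/2}$. Splitting the convolution at distance $s$ and using~\eqref{eq:clear} for the near part, we see that its derivatives are $O(\lambda^2\rho^{3/2}s^{-j})$. Altogether,
\[
\nabla^j\big(\cG(z,x_u)-\Phi(z)\big)=O(\lambda^{-2}\rho^{-j}).
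\]
Extend $e$ to $\Omega_1$ by its defining formula. By~\eqref{eq:develop} and the chain rule,
\[
|\nabla^2e|\le C\lambda^{-2}\rho^{-2}\qquad\text{on }\Omega_1\cap\{|\zeta|\ge\rho/4\}.
\]
Since $\nabla^2e$ is harmonic in the flat disc, $|\nabla^3e|\le C\lambda^{-2}\rho^{-3}$ for $|\zeta|\le2\rho/3$.

The lattice points of $\Omega_2\setminus V_u$ correspond to distinct vertices outside $V_u\cup B$. For each of them,
\[
\cQ_v(h_u)=\cQ_v(\Phi+e)\ge\cQ_v(\Phi)-C|v|^{-2}\lambda^{-2}\rho^{-2}.
\]
Summing, and using~\eqref{eq:shadow} and Lemma~\ref{lem:loss}, we get
\[
\sum_{v\in V\setminus V_u}\cQ_v(h_u)-\sum_{v\in\LL_q\setminus V_u}\cQ_v(\Phi)\ge c\,\cD_B(h_u)-C\lambda^{-2}\rho^{-2}\log\lambda .
\]
Finally, \eqref{eq:change} gives $\Delta m=\frac2N(1-\frac1w)\le\frac2N$ in the metric of $S$. So $m(x_u)\ge m_u-C(N^{-1}+\rho^{-3})$ by~\eqref{eq:mu}. Lemma~\ref{lem:vertex}(b) now gives the result.
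\end{proof}

\noindent{\it Proof of Theorem~\ref{thm:exact}:}
(i) Let $n=|B|$. If $n=0$, then $S$ has no cone points by~\eqref{eq:GB}, and $G$ is a twisted grid. Suppose that $n\ge1$, and put $\Sigma=\sum_u\cD_B(h_u)$. We shall derive incompatible upper and lower bounds for $\Sigma$.

\smallskip
\emph{Upper bound.} We claim that, for every $\eps>0$ and all large $N$,
\begin{equation}\label{eq:errors}
\sum_u\err_u\le\eps H+C_\eps n .
\end{equation}
We choose large constants $W$, $D$ and $R$, in this order. By~\eqref{eq:tame}, the vertices that are not tame contribute at most $CH/\log W$.

Consider the tame vertices with $\rho_u\le D$. At most $CR^2n$ of them are within $100R$ of a cone point. For the others Lemma~\ref{lem:tube} provides a cylinder with core $Z'$. The function $z$ is single-valued on $Z'$. Otherwise each closed geodesic of $Z'$ would have $z$-length at least $\sqrt N$, and the $z$-area of $Z'$ would be at least $2RN/\ell>N$. By~\eqref{eq:tube}, the $z$-area of $Z'$ is then at least $ce^{2\pi R/D}/W$, whereas $\int_{Z'}w\ud^2z\le4RD$. Since $\phi(w)\ge\frac12-w$, the core contributes at least $ce^{2\pi R/D}/W$ to $H$. Each point lies in $O(R^2)$ cores, so
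\begin{equation}\label{eq:small}
\#\{u\text{ tame}:\rho_u\le D\}\le CR^2n+CWR^2e^{-2\pi R/D}H .
\end{equation}
Each of these vertices has $\err_u\le C$.

Next consider the tame vertices with $\rho_u>D$, where $D>\lambda_0^{100}$. Those with $\lambda<\lambda_0$ have $\rho_u^2\ge c_WN$, and they contribute at most $C_W$ in total. Group the others into dyadic ranges $\rho\le\rho_u<2\rho$. By~\eqref{eq:tame}, a point belongs to at most $CW\rho^{2+1/25}$ of the discs $\cB$ in one range. Hence the vertices of this range that violate one of the two hypotheses on $\cB$ in Lemma~\ref{lem:typical} contribute at most
\[
CW\rho^{1/25}\big(\rho^{-1}H+\rho^{-1/20}n\big).
\]
The remaining ones are within $z$-distance $6\rho$ of a cone point. There are at most $CW\rho^2n$ of them, so they contribute at most $CWn\min(\rho,\sqrt N/\rho)^{-1/100}$. The sum over all ranges is at most $CW(H/\sqrt D+n)$. This proves~\eqref{eq:errors}.

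Sum the definition of $\err_u$ over $u$ and use~\eqref{eq:verynear} and~\eqref{eq:H}. We get $K\ge cH+c_0\Sigma-\sum\err_u$. Taking $\eps$ small in~\eqref{eq:errors}, we conclude that
\begin{equation}\label{eq:upperSigma}
H+\Sigma\le C_Kn .
\end{equation}

\smallskip
\emph{Lower bound.} From now on constants may depend on $K$, and distances and areas refer to $z$. By~\eqref{eq:tame} and~\eqref{eq:upperSigma}, we can fix a new value of $W$ for which at most $n/4$ vertices are not tame.

Let $Y$ be the union of the cells that are not tame or have $\rho_u\le2$. By~\eqref{eq:small} there are $O(n)$ such cells. Since $1\le2w+2\phi(w)$, the area of $Y$ is $O(n)$. All other cells have bounded diameter, by Koebe's distortion theorem.

Let $\nu_v(s)$ be the number of tame centers within $s$ of $x_v$, and let $\delta>0$ be small. Call a tame $v\in B$ \emph{sparse} if $\nu_v(s)<\delta s^2$ for some $s=s_v\le N^{1/4}$. Necessarily $s_v>\delta^{-1/2}$. For small $\delta$, the set $Y$ therefore covers at least half of the disc of radius $s_v/5$ about $x_v$. By Vitali's covering lemma, some of these discs are disjoint and have fivefold enlargements that cover all sparse centers. So the number of sparse vertices is at most $C\delta\operatorname{area}(Y)$. Fix $\delta$ so that this is at most $n/4$.

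At least $n/2$ vertices $v\in B$ are tame and not sparse. For them,
\[
\delta s^2\le\nu_v(s)\le Cs^2\qquad(1\le s\le N^{1/4}).
\]
Let $x$ lie in a small disc of fixed radius about $x_v$, contained in $P_v$. Let $u\ne v$ range over the tame vertices whose centers are within $N^{1/4}$ of $x_v$. There are order $\sqrt N$ of them, and the vectors $\xi_u=\nabla\Phi(x-x_u)$ satisfy
\[
\sum|\xi_u|^2\ge c\log N-C,\qquad\sum|\xi_u|\le CN^{1/4}.
\]
It follows that $\sum|\xi_u+\xi|^2\ge c\log N-C$ for every vector $\xi$. By~\eqref{eq:change},
\[
\nabla h_u(x)=\xi_u-\nabla U(x)+O(N^{-1/2}).
\]
Integrating over $x$ and summing over $v$ gives $\Sigma\ge n(c\log N-C)$. This contradicts~\eqref{eq:upperSigma} for large $N$ and proves (i).

\smallskip
(ii) For $q=3,6$ the translations of $\LL_q$ form a hexagonal lattice. Multiplying it by $k+l\omega_0$ gives a twisted grid of the stated size with modulus $\omega_0$. For $q=4$, take the periods $2k$ and $k+i\lfloor\sqrt3k\rfloor$. The modulus is $\omega_0+O(N^{-1/2})$, so the mass is $\cM_1+O(1/N)$, because $\omega_0$ minimizes the smooth function $\cM^{\rm flat}$.

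By Lemma~\ref{lem:vertex}(d), these grids satisfy~\eqref{eq:verynear} with a fixed $K$. So does every minimizer, which is therefore a twisted grid with periods of length at least $\sqrt N$. Applying Lemma~\ref{lem:vertex}(d) to it gives the error term.

\smallskip
(iii) For $q=6$ we refine Lemma~\ref{lem:vertex}(d) to
\begin{equation}\label{eq:refined}
\Rave(\LL_6/\Lambda)=c_N+\tau\cM^{\rm flat}(\omega)+O(N^{-3/2}),
\end{equation}
where $\omega$ is the modulus of $\Lambda$ and $c_N$ depends only on $N$. Let $\hat L(\xi)$ be the Fourier symbol of $L$. Then $\Rave=\frac1N\sum1/\hat L(\xi)$, summed over the nonzero frequencies of $\LL_6/\Lambda$. By sixfold symmetry, $\hat L(\xi)=|\xi|^2/\tau-c|\xi|^4+O(|\xi|^6)$.

Let $\chi$ be a smooth radial cutoff with small support, equal to $1$ near $0$. The periodic function $f=1/\hat L-\tau\chi/|\xi|^2$ is $C^{1,1}$, with third derivatives $O(1/|\xi|)$. Its Fourier coefficients are therefore $O(|v|^{-3})$. By Poisson summation, $f$ contributes a constant minus $f(0)/N$, with error $O(N^{-3/2})$.

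The remaining contribution is $\tau\int\check\chi(\zeta)\,\cG(\zeta,0)\ud^2\zeta$, where $\check\chi$ is radial, rapidly decreasing and of integral $1$. For $|\zeta|<\sqrt N/2$ the circular means of $\cG$ equal $m+\Phi(\zeta)+|\zeta|^2/4N$. This proves~\eqref{eq:refined}.

Comparison with the grid of (ii) shows that a minimizer has $\cM^{\rm flat}(\omega)\le\cM_1+O(N^{-3/2})$. The function $\cM^{\rm flat}$ has Laplacian $1/4\pi b^2>0$ and a symmetry of order three about $\omega_0$, so its Hessian there is positive definite. Hence $\omega=\omega_0+O(N^{-3/4})$ for a suitable basis of $\Lambda$.

Identify $\LL_6$ with $\Z[\omega_0]$ and write this basis as $\alpha$, $\alpha'=\omega\alpha$. Then $|\alpha|=O(\sqrt N)$, so the Eisenstein integer $\alpha'-\omega_0\alpha$ is $O(N^{-1/4})$ and must vanish. Thus $\Lambda=\alpha\LL_6$. Finally, $2$ is prime in $\Z[\omega_0]$. If $N=M^2$ with $M$ a power of two, then $\alpha$ is $M$ times a unit.\hfill$\square$

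\section{Conclusion}\label{sec:concl}

For unit resistors, fixed genus and maximum degree three, four or six, the design of a large network of least average resistance separates into two problems. Locally, the regular lattice is forced around most vertices. Globally, one must minimize the mass of a surface, which selects the round sphere for planar graphs and the flat hexagonal torus for toroidal graphs. On the torus, for the sizes in Theorem~\ref{thm:exact}, the optimal network has no defects at all. In this sense the grids of~\cite{RFF}, once suitably twisted, are the best toroidal networks of their degree.

Several questions remain open. We have not computed $\cM_g$ for $g\ge2$, nor made the size thresholds explicit. Our method does not identify the exact minimizers on the sphere, where defects are unavoidable, or on the torus for arbitrary $N$. Finally, it relies on the existence of a regular tiling, so other degree bounds and weighted edges will need further ideas.

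\end{document}
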